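# Matrix games with bandit feedback have Bayesian regret $\Theta(\log^2 T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays an unknown $m\times k$ zero-sum game for $T$ rounds, observing the opponent's action and a noisy payoff. O'Donoghue, Lattimore and Osband bounded the Bayesian regret in this problem by $\tilde O(\sqrt{mkT})$. We show that it is $O(\log^2T)$ for every prior with a bounded density, even if the opponent knows the game and sees the learner's mixed strategy. This rate is optimal. For uniform and truncated Gaussian priors the constant is polynomial in $m$ and $k$. The result rests on a finite-time bound $O(mk\log(T)/\gamma_A)$, where $\gamma_A$ extends the gap of a bandit problem to games with mixed equilibria. One algorithm attains both bounds. It solves $O(\log T)$ linear programs per round and knows neither the prior nor the gap.

## 1 Two-player zero-sum games

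In the game $A\in\mathbb R^{m\times k}$, the row player chooses $i$, the column player chooses $j$, and the column player wins $A_{ij}$. Writing $\Delta_m$ for the probability simplex, the value is
$$V_A^\star=\min_{y\in\Delta_m}\max_{x\in\Delta_k}y^\top Ax .$$
We write $A_j$ for column $j$, $\|A\|_\infty$ for the largest absolute entry, and $e_j$ for a coordinate vector. The letters $c,C$ denote positive absolute constants.

The row player's linear program minimizes the *height* $v$ over the $m$-dimensional polyhedron
$$Q(A)=\{(y,v):\ \mathbf 1^\top y=1,\ \ y\ge0,\ \ A^\top y\le v\mathbf 1\}.$$
Call a vertex *degenerate* if more than $m$ of the inequalities are tight there, or if it lies on an edge of constant height. The **gap** of the game is
$$\gamma_A=1\wedge\inf\{\delta>0:\ \text{for some }\|A'-A\|_\infty\le\delta,\ Q(A')\text{ has a degenerate vertex of height}\le V_A^\star+\delta\}.$$
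For a bandit problem ($m=1$) with means in $[0,1]$, this is half the difference between the two best means. It is positive whenever the equilibrium is unique (Lemma 4).

### 1.1 Learning in repeated matrix games

We use the model of O'Donoghue, Lattimore and Osband (2021). In round $t$ the learner, who is the column player, picks $x_t\in\Delta_k$. The opponent picks a row $i_t$ knowing $A$, the history and $x_t$. Then $j_t\sim x_t$ is drawn, and both players observe $i_t$, $j_t$ and $r_t=A_{i_tj_t}+\eta_t$.

**Assumption 1.** $A\in[0,1]^{m\times k}$, the noise is i.i.d., centered and 1-sub-Gaussian, and the known horizon satisfies $T\ge mk\ge2$.

The two performance measures are
$$\mathcal R(A,\mathrm{alg},T)=\sup_{\text{opponents}}\mathbb E\sum_{t=1}^T(V_A^\star-r_t),\qquad \mathrm{BayesRegret}(\phi,\mathrm{alg},T)=\mathbb E_{A\sim\phi}\,\mathcal R(A,\mathrm{alg},T).$$

### 1.2 Main results

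We determine the order of the optimal Bayesian regret. It is $O(\log^2T)$ for every prior with a bounded density (Theorem 2). With Gaussian noise and a density bounded below, every algorithm suffers $\Omega(\log^2T)$ (Theorem 3). Thus the rate that Lai (1987) found for bandits survives the presence of a fully informed adversary.

Polylogarithmic regret in each fixed game is already known (Zhang, 2026), but it does not imply such a result, because a prior puts mass on nearly degenerate games. If a gap $\gamma$ is uniformly distributed, then $\min\{\gamma^{-\kappa},\sqrt T\}$ has polynomially large mean for every $\kappa>1$. We therefore need a regret bound that is *linear* in $1/\gamma$, for a gap satisfying $\mathbb P(\gamma<u)=O(u)$. Theorem 1 and Lemma 5 provide these two facts. Section 3.3 shows that the first fails for the most obvious notion of gap.

## 2 Applications

**Robust bandits.** When nature chooses the row, $V_A^\star$ is the best reward that can be guaranteed. Theorem 1 bounds the cost of learning this guarantee in the familiar form $\log(T)/\text{gap}$, including when the robust policy must randomize.

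**Repeated games with incomplete information.** Draw $A\sim\phi$ and reveal it to the row player only, as in Aumann and Maschler (1995). Megiddo (1980) showed that an uninformed player who observes payoffs can secure the true value in the long run. Theorems 2 and 3 give the rate for Gaussian observations and densities bounded above and below. The upper and lower values of the $T$-stage average-payoff game both equal $\mathbb E V_A^\star-\Theta(\log^2(T)/T)$.

## 3 Certified optimism in repeated games

### 3.1 The algorithm

UCB overstates each entry by its confidence width and pays that width at every visit. We keep this bonus only for poorly known entries. Every other entry is replaced by a *tracker*, which is pushed down when the entry is played and up in proportion to the derivative of the value with respect to that entry. The first-order estimation errors then telescope, whatever the opponent does. A linear program certifies that the remaining error is of second order.

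Let $n_{ij}$ and $\bar A_{ij}$ be the count and empirical mean before the current round, with $\bar A_{ij}=0$ if $n_{ij}=0$. Put
$$L=\log(2mkT^2),\qquad w_{ij}=\sqrt{2L/(1\vee n_{ij})}.$$

The *levels* are $\varepsilon=1,\frac12,\frac14,\dots$. An entry is *$\varepsilon$-known* if $w_{ij}\le\varepsilon$. When this first happens, we create a tracker $X^\varepsilon_{ij}=\bar A_{ij}$ and a counter $\nu^\varepsilon_{ij}=1$. We also fix the tracker's range to be the current interval $[\bar A_{ij}-\varepsilon,\bar A_{ij}+\varepsilon]$.

At level $\varepsilon$ define
$$(M_{ij},W_{ij})=\begin{cases}(X^\varepsilon_{ij},\,0)&\text{if $(i,j)$ is $\varepsilon$-known},\\ (\bar A_{ij}+w_{ij},\,w_{ij})&\text{otherwise},\end{cases}\qquad B=M+3W .$$
A *certificate* is a triple $p\in\Delta_m$, $q\in\mathbb R^k_+$, $N\in\mathbb R^{m\times k}$ with $\|q\|_1\le2$ and $\mathbf 1^\top N=0$ such that, for all $i$ and $j$,
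$$40\varepsilon\sum_{j'}|N_{ij'}|\le p_i,\qquad 40\varepsilon\sum_{i'}|N_{i'j}|\le q_j,\tag{1}$$
$$p^\top M_j+2\varepsilon\,\|e_j-N^\top M_j-q\|_1\le V_B^\star.\tag{2}$$
Finding one is a linear feasibility problem. The matrix $N$ describes how the row player could adjust $p$ if constants were added to the columns.

> **Algorithm 1 (Certified UCB).** For $t=1,\dots,T$:
>
> 1. Find the largest level $\varepsilon$ that has a certificate $(p,q,N)$. Let $B$ be its matrix.
> 2. Play $x_t\in\arg\max_{x\in\Delta_k}\min_i(Bx)_i$.
> 3. For each $\varepsilon$-known entry, at this level only, set $\chi_{ij}=\mathbf 1\{(i_t,j_t)=(i,j)\}$ and update, in this order,
> $$\nu^\varepsilon_{ij}\leftarrow\nu^\varepsilon_{ij}+\chi_{ij},\qquad X^\varepsilon_{ij}\leftarrow X^\varepsilon_{ij}+\frac{\chi_{ij}(r_t-X^\varepsilon_{ij})+\varepsilon(p_iq_j-\chi_{ij})}{\nu^\varepsilon_{ij}} .$$
> Then clip $X^\varepsilon_{ij}$ to its range.

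Step 1 inspects $O(\log T)$ levels. Indeed, if $\varepsilon<\min w_{ij}$, then $V_B^\star\ge V_M^\star+3\varepsilon$. A minimax strategy $p$ of $M$, with $q=0$ and $N=0$, is then a certificate.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for every $A$,*
$$\mathcal R(A,\mathrm{alg},T)\le C\min\left\{\frac{mk\log T}{\gamma_A},\ \sqrt{mkT\log T}\right\}.$$

*Proof.* We use three lemmas, proved in Section 3.2. Call a round *good* if $|\bar A_{ij}-A_{ij}|\le w_{ij}$ for all entries at the start of that round and of every earlier round. Goodness is determined by the past. By the Chernoff bound, all rounds are good with probability at least $1-1/T$. In a good round, the range of each tracker contains the true entry, so $|X^\varepsilon_{ij}-A_{ij}|\le2\varepsilon$.

Since $(Bx_t)_{i_t}\ge V_B^\star$, and $j_t\sim x_t$ given the past and $i_t$, the regret against any opponent is at most
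$$1+\mathbb E\sum_{t\text{ good}}D_t,\qquad\text{where } D_t=V_A^\star-V_B^\star+(B-A)_{i_tj_t}.$$
Write $w_t$ for the width of the entry played in round $t$. Summing over the visits to each entry gives
$$\sum_tw_t\mathbf 1\{w_t>\varepsilon\}\le CmkL/\varepsilon,\qquad \sum_tw_t\le C\sqrt{mkTL}.\tag{3}$$

Fix a level $\varepsilon$. Put $h(z)=z-z^2/(20\varepsilon)$ and $Z_{ij}=X^\varepsilon_{ij}-A_{ij}$. By Lemma 1, a good round played at this level has
$$D_t\le5w_t\mathbf 1\{w_t>\varepsilon\}+\sum_{(i,j)\ \varepsilon\text{-known}}\big(\chi_{ij}Z_{ij}-p_iq_jh(Z_{ij})\big).$$
Lemma 2 and (3) therefore give
$$\mathbb E\sum_{t\text{ good, at level }\varepsilon}D_t\le CmkL/\varepsilon.\tag{4}$$

Suppose $\gamma_A>0$, and let $\varepsilon_0$ be the largest level not exceeding $\gamma_A/640$. By (4), the levels $\varepsilon\ge\varepsilon_0$ contribute at most $CmkL/\gamma_A$ in total.

In a good round played at a level $\varepsilon<\varepsilon_0$, level $\varepsilon_0$ has no certificate. By Lemma 3, its matrix $B^0$ satisfies $V^\star_{B^0}>V_A^\star+\gamma_A/4$. The matrices $B$ and $B^0$ agree on entries that are not $\varepsilon_0$-known. On the other entries,
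$$B^0_{ij}-3\varepsilon_0\le B_{ij}\le A_{ij}+5\varepsilon_0 .$$
Hence
$$D_t\le5w_t\mathbf 1\{w_t>\varepsilon_0\}+8\varepsilon_0-\gamma_A/4\le5w_t\mathbf 1\{w_t>\varepsilon_0\}.$$
The first bound follows from (3) and $L\le4\log T$.

For the second bound, use (4) at levels above $\sqrt{mkL/T}$. At the other levels use $D_t\le4\varepsilon+5w_t$ and (3). ∎

### 3.2 Certificates and trackers

The first lemma turns a certificate into a second-order bound on the value.

**Lemma 1.** *In a good round, any certificate at level $\varepsilon$ satisfies*
$$V_A^\star\le V_B^\star-\sum_{(i,j)\ \varepsilon\text{-known}}p_iq_j\,h(Z_{ij}).$$

*Proof.* Set $Z_{ij}=0$ on the remaining entries. Then $A\le M-Z$ entrywise and $\|Z\|_\infty\le2\varepsilon$. By (1), the map $y\mapsto p+NZ^\top y$ sends $\Delta_m$ into $\{y\in\Delta_m:y\le2p\}$. Let $y$ be a fixed point, and put $b=-Z^\top y$ and $a=Zq$.

We have $y=p-Nb$ and $\|b\|_\infty\le2\varepsilon$. So (2) gives, for each $j$,
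$$y^\top(M-Z)_j=p^\top M_j+(e_j-N^\top M_j)^\top b\le V_B^\star+q^\top b .$$
Thus $V_A^\star\le V_B^\star+q^\top b=V_B^\star-p^\top Zq+a^\top Nb$. By (1) and Cauchy–Schwarz,
$$|a^\top Nb|\le\tfrac12\sum_{i,j}|N_{ij}|(a_i^2+b_j^2)\le\frac{\sum_ip_ia_i^2+\sum_jq_jb_j^2}{80\varepsilon}\le\frac1{20\varepsilon}\sum_{i,j}p_iq_jZ_{ij}^2 .\qquad∎$$

The next lemma needs no relation between $p_iq_j$ and how often $(i,j)$ is actually played. This is why the opponent can be arbitrary.

**Lemma 2.** *For each tracker, summing over the good rounds in which it is updated,*
$$\mathbb E\sum_t\big(\chi_{ij}Z_{ij}-p_iq_jh(Z_{ij})\big)\le CL/\varepsilon.$$

*Proof.* Write $z=Z_{ij}$, $P=p_iq_j\in[0,2]$ and $\nu=\nu^\varepsilon_{ij}$. Primes denote values after the update. Extend $h$ beyond $[-2\varepsilon,2\varepsilon]$ by its tangent lines, so that its slope always lies in $[0.8,1.2]$. Define
$$H(z)=\int_0^zh,\qquad\Phi=\nu H(z)/\varepsilon\ge0 .$$
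Initially $\Phi\le1$. Clipping cannot increase $H$, because the range contains $A_{ij}$.

*The entry is played.* The step before clipping is $g/\nu'$, where $g=\eta_t-z+\varepsilon(P-1)$ and $\nu'=\nu+1$. Therefore
$$\Phi'-\Phi\le\frac{H(z)+h(z)g}{\varepsilon}+\frac{0.6g^2}{\varepsilon\nu'} .$$
Using $H(z)\le0.6z^2$, $zh(z)\ge0.9z^2$ and $z-h(z)=0.05z^2/\varepsilon$, we get
$$z-Ph(z)\le\Phi-\Phi'+\frac{h(z)\eta_t}{\varepsilon}+\frac{0.6g^2}{\varepsilon\nu'}.\tag{5}$$

*The entry is not played.* Now $0\le z'-z\le\varepsilon P/\nu$. If the second inequality is strict, the tracker ends at the top of its range, so $h(z')\ge0$. In either case, convexity of $H$ gives
$$\Phi'-\Phi\le\frac\nu\varepsilon(z'-z)h(z')\le Ph(z')\le Ph(z)+2.4(z'-z).\tag{6}$$

The total of the upward movements in (6) is at most $2\varepsilon+\sum|g|/\nu'$, with the sum taken over plays of the entry. Given the past and the current actions, $\eta_t$ has mean zero and $\mathbb Eg^2\le10$. Over successive plays, $\nu'$ runs through $2,3,\dots$. Summing (5) and (6) and taking expectations proves the claim. ∎

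It remains to show that certificates exist. The difficulty is that the opponent can keep some entries unknown, so $B$ may be degenerate even when $A$ is not. We handle this by decomposing a strategy for $B$ into vertices of a game close to $A$.

**Lemma 3.** *In a good round, if $\varepsilon\le\gamma_A/640$ and the level-$\varepsilon$ matrix satisfies $V_B^\star\le V_A^\star+\gamma_A/4$, then level $\varepsilon$ has a certificate.*

*Proof.* Put $r=\gamma_A/8\ge80\varepsilon$. Let $A^\circ$ equal $M$ on the $\varepsilon$-known entries and $A$ elsewhere. Then $\|A^\circ-A\|_\infty\le2\varepsilon$ and $0\le M-A^\circ\le2W$. By the definition of the gap:

$(\ast)$ No matrix within $2r$ of $A^\circ$ has a degenerate vertex of height at most $V_A^\star+5r$.

*Step 1: an intermediate game.* The function $F(\lambda)=V^\star_{M+\lambda W}$ is Lipschitz and nondecreasing, with $F(3)=V_B^\star$. Choose a point of differentiability $\lambda\in(2,3)$ with $F'(\lambda)\le F(3)-F(0)$.

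Let $x$ be a maximin strategy at $\lambda$, and let $y_\delta$ be a minimax strategy at $\lambda+\delta$. Then $F(\lambda+\delta)\ge F(\lambda)+\delta\,y_\delta^\top Wx$. A limit point $y$ of $y_\delta$ as $\delta\downarrow0$ is minimax at $\lambda$ and satisfies $y^\top Wx\le F'(\lambda)$.

Put $v=F(\lambda)$, $E=M+\lambda W-A^\circ$ and $u=y^\top Ex$. Then
$$0\le2(M-A^\circ)\le E\le5W,\qquad u\le5\,(F(3)-F(0)).\tag{7}$$
For $i$ in the support of $y$, we have $(A^\circ x)_i=v-(Ex)_i$.

*Step 2: decomposition.* The point $(y,v)$ lies in $Q(A^\circ)$, whose only recession direction is vertical. So there is a random vertex $(\bar y,\bar v)$ with $\mathbb E\bar y=y$ and $\mathbb E\bar v\le v$. Define its cost
$$\bar u=\bar v-v+2\bar y^\top Ex .$$
Since $\bar v\ge\bar y^\top A^\circ x=v-\bar y^\top Ex$, we have $\bar u\ge0$. Also $\bar u\ge\bar v-v$ and $\mathbb E\bar u\le2u$.

For each vertex in the decomposition we will find $\bar q\ge0$ and $\bar N$, with $\|\bar q\|_1\le2$ and $\mathbf 1^\top\bar N=0$, such that for all $i,j$,
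$$r\sum_{j'}|\bar N_{ij'}|\le\bar y_i,\qquad r\sum_{i'}|\bar N_{i'j}|\le\bar q_j,\qquad \bar y^\top A^\circ_j+r\|e_j-\bar N^\top A^\circ_j-\bar q\|_1\le\bar v+2\bar u.\tag{8}$$
If $\bar u>r$, take $\bar N=0$ and $\bar q=x$.

*Step 3: vertices with $\bar u\le r$.* Here $\bar v\le V_A^\star+3r$, so the vertex is nondegenerate. Add $b_j$ to each column $j$ of $A^\circ$ and solve the same $m$ tight constraints together with the normalization. The solution is affine in $b$, say
$$(\bar y-\bar Nb,\ \bar v+\bar x^\top b).$$
This defines $\bar N$ and $\bar x$. We have $\mathbf 1^\top\bar N=0$, and taking $b=\mathbf 1$ shows that $\mathbf 1^\top\bar x=1$. The vector $\bar x$ may have negative coordinates.

Let $r'=2r/\|\bar x\|_1\le2r$. The solution is feasible for the shifted game whenever $\|b\|_\infty\le r'$. Otherwise an additional constraint would first become tight somewhere on the segment from $0$ to $b$, at height at most $\bar v+2r$, contradicting $(\ast)$. Feasibility for all such $b$ means
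$$r'\sum_{j'}|\bar N_{ij'}|\le\bar y_i,\qquad \bar y^\top A_j^\circ+r'\|e_j-\bar N^\top A_j^\circ-\bar x\|_1\le\bar v.\tag{9}$$

In particular $0\le\bar y-\bar Nb\le2\bar y$. Averaging the shifted column constraints with weights $x$ gives
$$(x-\bar x)^\top b\le\bar v-v+(\bar y-\bar Nb)^\top Ex\le\bar u .$$
Hence $r'\|x-\bar x\|_1\le\bar u\le r$, so $\|x-\bar x\|_1\le\|\bar x\|_1/2$. It follows that $\|\bar x\|_1\le2$ and $r'\ge r$.

Take $\bar q=|\bar x|$, coordinatewise. Because $x\ge0$ and both $x$ and $\bar x$ sum to one,
$$\|\bar q-\bar x\|_1\le\|x-\bar x\|_1\le\bar u/r .$$
With (9), this proves the first and third parts of (8).

For the second part, note that $\bar Ne_j=0$ if column $j$ is not tight. If it is tight, releasing it traces an edge with direction $(-\bar Ne_j,\bar x_j)$. Adding $a_i$ to each row $i$ transforms the polyhedron by $(y',v')\mapsto(y',v'+a^\top y')$. The slope of this edge becomes $\bar x_j-a^\top\bar Ne_j$. By $(\ast)$ it cannot vanish for $\|a\|_\infty\le r$. Therefore $r\|\bar Ne_j\|_1\le|\bar x_j|$.

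*Step 4: averaging.* Let $y^0$ be a minimax strategy of $M$, and set
$$p=(y+y^0)/2,\qquad q=\mathbb E\bar q,\qquad N=\mathbb E\bar N .$$
Condition (1) follows from (8) and $r\ge80\varepsilon$.

Put $s_j=v-y^\top A_j^\circ$, so that $s_j\ge y^\top E_j\ge0$. By (7), (8) and convexity,
$$r\|e_j-N^\top A_j^\circ-q\|_1\le s_j+4u,\qquad r\|N^\top(M-A^\circ)_j\|_1\le y^\top(M-A^\circ)_j\le s_j/2 .$$
So the left side of (2) is at most
$$\frac{F(0)}2+\frac{v-s_j/2}2+\frac{3s_j/2+4u}{40}\ \le\ \frac{F(0)+F(3)}2+\frac u{10}\ \le\ F(3).\qquad∎$$

### 3.3 Why nearly optimal vertices matter

One might try to replace $\gamma_A$ by the distance from $A$ to the games with several equilibria. No algorithm satisfies the resulting bound. For small $\epsilon>0$ consider
$$\begin{bmatrix}0&8\epsilon^2&-\epsilon\\3-\epsilon&-1-\epsilon&1\\-3-\epsilon&1-\epsilon&1\end{bmatrix}.$$
Rescaling it into $[0,1]$ changes only constants. The equalizing equations are nonsingular at $\epsilon=0$, and they give
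$$x^\star\sim(\tfrac14,\tfrac34,\epsilon),\qquad y^\star\sim(1,\tfrac\epsilon2,\tfrac\epsilon2),\qquad V^\star=5\epsilon^2+O(\epsilon^3).$$
So every matrix within distance $c\epsilon$ has a unique, fully mixed equilibrium.

Let the noise be standard Gaussian and let the opponent always play row 1. Compare this game with the one obtained by swapping columns 1 and 2. For $T=\lfloor c\epsilon^{-4}\rfloor$, Pinsker's inequality puts the two laws of the history within total variation distance $1/8$. Averaged over the two games, the learner then earns at most $4.5\epsilon^2$ per round. In one of them its regret is $\Omega(\epsilon^{-2})$, which is much larger than $\log(T)/\epsilon$.

## 4 Bayesian regret

### 4.1 Upper bound

**Assumption 2.** The prior $\phi$ has density at most $\rho\psi$, where $\psi$ is a probability density on $[0,1]^{m\times k}$ and $\log\psi$ is $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

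Every bounded density qualifies with $\Lambda=0$. Independent truncated Gaussian entries with centers in $[0,1]$ and scale $\sigma_0$ qualify with $\rho=1$ and $\Lambda=mk/\sigma_0^2$. Write $d=m+k$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathrm{BayesRegret}(\phi,\mathrm{alg},T)\le C\rho\,mk\,d^5(mk+\Lambda)^5\log^2T .$$

*Proof.* The regret never exceeds $T$, so Theorem 1 bounds it by $Cmk\log(T)/(\gamma_A\vee T^{-1})$. Moreover,
$$\mathbb E\frac1{\gamma_A\vee T^{-1}}=1+\int_{1/T}^1\frac{\mathbb P(\gamma_A<u)}{u^2}\,du .$$
Lemma 5 below completes the proof. ∎

We use the following classical facts (Bohnenblust, Karlin and Shapley, 1950; van Damme, 1991). Almost every matrix has a unique equilibrium $(x,y)$. In that case the row and column supports $I,J$ have the same size $s$, unused actions are strictly worse, and
$$K=\begin{bmatrix}A_{IJ}&-\mathbf 1\\\mathbf 1^\top&0\end{bmatrix}$$
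is invertible. For such a game define:

- the $k$ *primal margins*, namely $y_i$ for $i\in I$ and $V_A^\star-y^\top A_j$ for $j\notin J$;
- the $m$ *dual margins*, namely $x_j$ for $j\in J$ and $(Ax)_i-V_A^\star$ for $i\notin I$.

All margins lie in $(0,1]$. Let $\alpha_1\le\alpha_2$ be the two smallest primal margins and $\beta_1\le\beta_2$ the two smallest dual margins. A missing second margin is taken to be $1$.

Let $R$ have orthonormal columns spanning $\mathbf 1^\perp\subset\mathbb R^s$. The matrix $S=R^\top A_{IJ}R$ is invertible because $K$ is. Let $\sigma$ be the minimum of $1$ and the singular values of $S$. Direct multiplication gives
$$A_{IJ}=V_A^\star\mathbf 1\mathbf 1^\top+(\mathrm{Id}-\mathbf 1y_I^\top)RSR^\top(\mathrm{Id}-x_J\mathbf 1^\top),\qquad K^{-1}=\begin{bmatrix}RS^{-1}R^\top&x_J\\-y_I^\top&V_A^\star\end{bmatrix}.\tag{10}$$

**Lemma 4.** *If $A\in[0,1]^{m\times k}$ has a unique equilibrium, then*
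$$\gamma_A\ge c\,d^{-2}\sigma\min\{\alpha_1\beta_2,\ \alpha_2\beta_1\}.$$

*Proof.* Let $\delta$ be the right side, with $c$ small, and let $\|A'-A\|_\infty\le\delta$. The entries of $K^{-1}$ are at most $1/\sigma$ in absolute value. By the Neumann series, the corresponding inverse for $A'$ has absolute row and column sums at most $2d/\sigma$.

Solving the equalizing equations of $A'$ on $I\times J$ therefore changes each margin by at most $Cd^2\delta/\sigma$, which is at most half the margin. So $A'$ has an equilibrium with the same supports.

On $Q(A')$, use as affine coordinates the slacks $t_1,\dots,t_m\ge0$ of the $m$ constraints that are tight at the optimum. Averaging the column constraints with the column player's equilibrium strategy shows that the height is
$$V^\star_{A'}+\sum_l\beta'_lt_l ,$$
where the $\beta'_l$ are the dual margins of $A'$. We index them so that $\beta'_1\ge\beta_1/2$ and $\beta'_l\ge\beta_2/2$ for $l\ge2$. The other $k$ slacks equal the primal margins of $A'$ at $t=0$, and they change by at most $Cd^2\|t\|_1/\sigma$.

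A vertex of height at most $V_A^\star+\delta$ has $\sum_l\beta'_lt_l\le2\delta$, and so $\|t\|_1\le4\delta/\beta_1$. Since $\delta\le cd^{-2}\sigma\alpha_2\beta_1$, the only one of the other $k$ slacks that can vanish is the one belonging to $\alpha_1$. The vertex is therefore either the origin or a point on a coordinate axis where that slack vanishes.

On an axis $l\ge2$ we have $t_l\le4\delta/\beta_2$. This is too small for the slack to vanish, because $\delta\le cd^{-2}\sigma\alpha_1\beta_2$.

Thus there are at most two such vertices. Each has exactly $m$ tight inequalities, and their heights differ. An edge of constant height is bounded and joins two vertices of equal height, so neither vertex is degenerate. ∎

The second-smallest margins matter here. Using $\alpha_1\beta_1$ would introduce an extra logarithm in the next estimate.

**Lemma 5.** *Under Assumption 2, $\mathbb P(\gamma_A<u)\le C\rho\,d^5(mk+\Lambda)^5u$ for all $u>0$.*

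*Proof.* We may take the prior to be $\psi$. Put $\tau=c/(mk+\Lambda)$. We claim that for $\xi_1,\xi_3\in(0,1]$ and $\xi_2>0$,
$$\mathbb P(\alpha_2\le\xi_1,\ \beta_1\le\xi_2,\ \sigma\le\xi_3)\le Cd^3\tau^{-5}\xi_1^2\,\xi_2\,\xi_3^2.\tag{11}$$
Summing (11) over dyadic $\xi_1,\xi_3$, with $\xi_2=4u/(\xi_1\xi_3)$, gives $\mathbb P(\alpha_2\beta_1\sigma\le u)\le Cd^3\tau^{-5}u$. The same argument applies to $\alpha_1\beta_2\sigma$, and Lemma 4 then gives the result. It remains to prove (11).

*Coordinates.* Let $\Omega$ be the set of real matrices with a unique equilibrium supported on given sets $I,J$. We parametrize $\Omega$ by

- $S$, $V_A^\star$, $x_J$ and $y_I$;
- the margins of the unused rows and columns;
- the vectors $A_{iJ}R$ for $i\notin I$ and $R^\top A_{Ij}$ for $j\notin J$;
- the entries $A_{ij}$ with $i\notin I$ and $j\notin J$.

The only restrictions are that $S$ is invertible, the strategies sum to one and all margins are positive. By (10),
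$$R^\top A_{IJ}\mathbf 1=-sSR^\top x_J,\qquad R^\top A_{IJ}^\top\mathbf 1=-sS^\top R^\top y_I .$$
The change of variables is therefore block triangular, with Jacobian a constant times $\det(S)^2$. Now express $S$ through its singular vectors and singular values $\sigma_1>\dots>\sigma_{s-1}$. By the standard Jacobian of the singular value decomposition, Lebesgue measure has density proportional to
$$\prod_l\sigma_l^2\prod_{l<l'}(\sigma_l^2-\sigma_{l'}^2).\tag{12}$$

*Moving the bad set.* Select two primal margins and one dual margin. (If $k=1$, only $\xi_1=1$ matters, and we select no primal margin.) Let $G$ be the part of $\Omega\cap[0,1]^{m\times k}$ where these margins are at most $\xi_1,\xi_1,\xi_2$ respectively and $\sigma\le\xi_3$.

For each selected margin, with bound $\xi$, choose a shift $\lambda\in\{0,\xi,2\xi,\dots\}\cap[0,\tau]$. There are at least $\tau^3/(\xi_1^2\xi_2)$ joint choices. For each choice, transform $G$ as follows.

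1. If a selected margin belongs to an unused action, add its shift to it.
2. If some selected margins are probabilities in a strategy, multiply that strategy by one minus the sum of their shifts. Then add each shift to its coordinate.
3. If $\xi_3<1$, add $\tau$ to every singular value of $S$.

Each transformation is injective and stays in $\Omega$. A selected margin ends in $(\lambda,\lambda+\xi]$, so different choices have disjoint images.

Step 2 has Jacobian at least $(1-2\tau)^{2s}\ge c$. Step 3, when it is used, multiplies (12) by at least $(\tau/\xi_3)^2$. By (10) and the analogous formulas for the unused rows and columns, every matrix entry moves by at most $\omega=C\tau$.

Finally apply $A\mapsto(A+\omega\mathbf 1\mathbf 1^\top)/(1+2\omega)$ to all the images. This preserves $\Omega$ and disjointness, and returns the images to the cube. Its Jacobian is $(1+2\omega)^{-mk}\ge c$. The total displacement is at most $C\tau$, so $\psi$ changes by at most a constant factor.

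Each image therefore has probability at least $c(\tau/\xi_3)^2\,\mathbb P(G)$. It follows that
$$\mathbb P(G)\le C\tau^{-5}\xi_1^2\xi_2\xi_3^2\ \mathbb P(\Omega).$$
Summing over at most $d^3$ selections, and then over the disjoint sets $\Omega$, proves (11). ∎

### 4.2 Lower bound

The matching lower bound comes from the bandit problems contained in the prior and is essentially due to Lai (1987). We include a short proof.

**Theorem 3.** *Let $k\ge2$, let the noise be standard Gaussian, and let $\phi$ have a density bounded below on $[0,1]^{m\times k}$. There is $c_\phi>0$ such that, for $T\ge400$, every algorithm has Bayesian regret at least $c_\phi\log^2(T/400)$. This holds even if the opponent always plays a minimax strategy.*

*Proof.* Against such an opponent the regret is nonnegative in every game. Consider the pairs of games $A^\pm$ that differ only in the entry $A_{12}=A_{11}\pm\delta$. Here $0<\delta\le0.1$, $A_{11}\in[0.3,0.4]$, the rest of row 1 is at most $0.1$, and all entries of the other rows exceed $0.5$. The opponent plays row 1 in both games.

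Let $\mathcal R^\pm$ be the two regrets, and let $n$ count the plays of column 2. The relative entropy between the laws of the history is $2\delta^2\,\mathbb E^-n\le2\delta\mathcal R^-$. The Bretagnolle–Huber inequality, $P(G)+P'(G^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$, applied to $G=\{n\ge T/2\}$ gives
$$\mathcal R^-+\mathcal R^+\ge\tfrac14\delta T\,e^{-2\delta\mathcal R^-}.$$
With $z=\delta(\mathcal R^-+\mathcal R^+)$, this yields $e^{3z}\ge ze^{2z}\ge\delta^2T/4$. Integrate over the common entries and over $\delta$, using
$$\int_{2/\sqrt T}^{0.1}\frac{\log(\delta^2T/4)}{3\delta}\,d\delta=\frac1{12}\log^2\frac T{400}.\qquad∎$$

## 5 Other algorithms

O'Donoghue et al. (2021) prove $\tilde O(\sqrt{mkT})$ bounds for UCB and K-learning, and note that Exp3 gives $\tilde O(\sqrt{kT})$. We know of no earlier Bayesian bound of smaller order than $\sqrt T$ for games of general size under a prior such as the uniform one.

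The closest work is instance-dependent. Maiti, Jamieson and Ratliff (2025) obtain polylogarithmic regret for $2\times2$ games with bandit feedback. Their bound has order $\Delta^{-3}\log T+\Delta^{-2}\log^2T$, where $\Delta$ is the smallest difference between entries in a common row or column. Ito et al. (2026) obtain logarithmic regret when the learner has a pure optimal strategy. Zhang (2026) proves the bound $C(A)\log^2T$ for every game, with an unquantified constant $C(A)$.

For games with a unique equilibrium, Theorem 1 removes a logarithm from Zhang's bound and makes the constant explicit. By the lower bound of Lai and Robbins (1985), its dependence on $k$, $T$ and the gap cannot be improved when $m=1$. For games with $\gamma_A=0$, Zhang's bound is asymptotically stronger than ours, and his algorithm does not need the horizon.

Several ideas used here come from earlier work. Letting imbalances in the opponent's play offset estimation error is due to Maiti et al. and was developed by Zhang. They adjust the strategy, whereas we adjust the payoff estimates. The cascade of levels resembles that of Auer (2002). The matrix $N$ is an affine decision rule in the sense of Ben-Tal et al. (2004). Lemma 2 adapts the usual analysis of $1/t$ step sizes (Hazan, Agarwal and Kale, 2007). Changing variables given the optimal basis, as in Lemma 5, is a device from smoothed analysis (Spielman and Teng, 2004).

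## 6 Conclusion

For Gaussian noise and priors with densities bounded above and below, the optimal Bayesian regret in matrix games with bandit feedback has order $\log^2T$. It is attained by an efficient algorithm that does not use the prior, has regret $O(mk\log(T)/\gamma_A)$ in each game, and keeps the worst-case guarantee of UCB.

The polynomial in Theorem 2 is large, and our bounds match only in their dependence on $T$. The sharp dependence on $m$ and $k$, and the exact coefficient of $\log^2T$, remain open.
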